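# On the Approximability of K-Anonymity by Attribute Suppression

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The classical way to make a table *k-anonymous* is to withhold or coarsen whole attributes, and then delete the few records that still stand out. Meyerson and Williams proved that minimizing the number of withheld attributes is $NP$-hard. We determine how well that minimum can be approximated when a $\delta$ fraction of the $n$ records may be deleted.

A simple algorithm, which is told neither $k$ nor $\delta$, puts the attributes in an order. For every $k$ and $\delta$, some prefix of this order is a $(6\log n)/\delta$-approximation. Conversely, fix $k\ge2$ and $\varepsilon>0$, and let $2^{-(\log n)^{1-\varepsilon}}\le\delta\le1-\varepsilon$. Then no polynomial time algorithm achieves ratio $((\log n)/\delta)^{1-\varepsilon}$, even on binary tables, unless $NP$ has quasi-polynomial time algorithms.

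If no record may be deleted, the same order gives a $k$-anonymization by suppression of entries, with at most $14\log n$ times as many stars as the optimal attribute suppression. The guarantee with deletions extends to generalization hierarchies with additive costs and, with some slack in the privacy parameter, to $\ell$-diversity and $t$-closeness.

## 1. INTRODUCTION

An agency that publishes personal records would like each published value to be true, and each person to be hard to pick out. The $k$-anonymity model of Samarati and Sweeney [20, 22] asks that every released record coincide with at least $k-1$ others. Their methods, and later ones such as [3, 12], reach this goal by *global recoding*: an attribute is withheld or coarsened in the same way for everybody, and a limited number of outlying records are deleted. The result is an ordinary table, which an analyst can use as it is.

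The deletions matter. Consider the following list of hospital staff.

| ward | sex | zip | shift |
|---|---|---|---|
| A | F | 101 | day |
| A | F | 101 | night |
| B | M | 102 | day |
| B | M | 102 | night |
| C | F | 103 | day |

Three of the four attributes must be withheld to make this table 2-anonymous. If the last record is deleted, withholding "shift" is enough.

Meyerson and Williams [17] began the complexity theory of $k$-anonymity. They proved $NP$-hardness for two problems, the suppression of individual entries and the suppression of whole attributes, and they gave an approximation algorithm for the first. That problem now has ratio $O(k)$ [1], ratio $m$ for $m$ attributes [14], and ratio $O(\log k)$ in time exponential in $k$ [7, 19].

Much less is known about the second problem, which is the basic case of global recoding. It is $NP$-hard already for $k=2$ [21], and the usual methods are heuristics or searches of exponential size. For $k=2$ it is a special case of Red-Blue Set Cover, with one set for each pair of rows. Hence [4] gives ratio $n^{2/3}$ up to logarithmic factors, with or without deletions. Red-Blue Set Cover itself is hard to approximate within almost polynomial factors [5]. We know of no earlier polynomial time algorithm for attribute suppression with a subpolynomial ratio, even when a constant fraction of the records may be deleted.

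We show that such deletions make a logarithmic ratio possible, and we find the tradeoff between deletions and ratio.

- For every $k$, deleting $\delta n$ records allows ratio $(6\log n)/\delta$, measured against the optimum that deletes nothing. Theorem 4.1 also compares with solutions that delete records.
- For fixed $k$ and $2^{-(\log n)^{1-\varepsilon}}\le\delta\le1-\varepsilon$, ratio $((\log n)/\delta)^{1-\varepsilon}$ is impossible unless $NP$ has quasi-polynomial time algorithms (Theorem 3.1). In particular, the same assumption excludes every polylogarithmic ratio when nothing may be deleted.
- Deletions can be avoided by suppressing more attributes in some records than in others. The number of stars is then at most $14\log n$ times that of the optimal attribute suppression, for every $k$ (Theorem 4.2). This benchmark is weaker than the entry optimum used in [1, 7, 19], but the ratio does not depend on $k$.
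- Convex conditions on a sensitive value, such as $\ell$-diversity [16] and $t$-closeness [13], can be met up to a slack $\varepsilon$, with $\delta n$ deletions and ratio $(6\log n)/(\varepsilon\delta)$ (Theorem 4.3).
- If $b$ attributes suffice without deletions, then at most $b$ attributes that suffice with $\delta n$ deletions can be found in time $(b/\delta)^{O(b)}n^2m$ (Theorem 4.4).

All three approximation guarantees come from one ordering of the attributes, computed from the table and the attribute costs alone. The idea is to give each distinct record a list of at most $\log n$ attributes, so that any two records differ on an attribute listed by one of them. A solution that merges many records must meet many of these short lists. Averaging the lists therefore gives a distribution on attributes that puts noticeable mass on every such solution at once.

The lists are a non-clashing map in the sense of learning theory [10, 11], obtained from the halving argument [15]. We turn them into an ordering by the local ratio method [2]. The lower bound starts from a theorem of Minzer and Zheng [18] on games with constant alphabets. We amplify it by a product that loses nothing in the exponent. The notion of soundness used for this is modeled on the relaxed value of Dinur and Steurer [6].

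## 2. NOTATION

A table is a multiset of $n\ge2$ rows from $\Sigma^m$. Column $j$ has a rational cost $c_j>0$. For a vector $f$ and a set $J$ of columns, write $f(J)=\sum_{j\in J}f_j$. Logarithms are to base 2, and we assume $k\le n$.

**DEFINITION 2.1.** *A $J$-class is a maximal collection of rows that agree on all columns outside $J$. The number of $J$-classes is $N(J)$. A class is* small *if it has fewer than $k$ rows. The total number of rows in small $J$-classes is $\mathrm{out}_k(J)$.*

Thus suppressing the columns $J$ and deleting $\mathrm{out}_k(J)$ rows leaves a $k$-anonymous table. Enlarging $J$ can only merge classes.

**DEFINITION 2.2.** *Let $OPT_k=\min\{c(K):\mathrm{out}_k(K)=0\}$. A $(\rho,\delta)$-approximation is a set $J$ with $c(J)\le\rho\cdot OPT_k$ and $\mathrm{out}_k(J)\le\delta n$.*

With unit costs, $OPT_k$ is the optimum of the attribute problem in [17, Section 3.1].

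This model includes *full-domain generalization* with additive costs. Suppose an attribute has levels $0,\dots,h$, each a function of the one before, with level $h$ constant. Replace it by one column for each of the levels $0,\dots,h-1$. The cost of column $i$ is the cost of going from level $i$ to level $i+1$. Generalizing to level $i$ then amounts to suppressing columns $0,\dots,i-1$. Conversely, given any suppressed set, generalize each attribute to its lowest unsuppressed level, or to level $h$ if there is none. This gives the same classes at no greater cost.

The model also includes the merging of adjacent intervals of an ordered attribute. For this, use one Boolean column for each possible interval boundary.

## 3. HARDNESS OF ATTRIBUTE SUPPRESSION

We begin with the limit on what an algorithm can achieve. Section 4 does not depend on this section.

**THEOREM 3.1.** *Fix $k\ge2$ and $\varepsilon\in(0,1)$. Let $\delta=\delta(n)$ be computable in time polynomial in $n$, with*
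$$2^{-(\log n)^{1-\varepsilon}}\le\delta\le1-\varepsilon$$
*for all large $n$. Unless every problem in $NP$ has a quasi-polynomial time algorithm, no polynomial time algorithm finds a $\big(((\log n)/\delta)^{1-\varepsilon},\delta\big)$-approximation, even on binary tables with unit costs.*

A *projection game* is a bipartite graph with a map $\pi_e$ from left labels to right labels on every edge. A labeling satisfies the edge $e=(u,v)$ if $\pi_e$ sends the label of $u$ to the label of $v$. The *value* of the game is the largest fraction of edges satisfied by one labeling. We assume that there are no isolated vertices. The only outside result we need is the following.

**THEOREM 3.2** (Minzer and Zheng [18, Theorem 1.3]). *For every $\varepsilon>0$ there are arbitrarily large constants $R$ for which it is $NP$-hard to distinguish value at least $1/2$ from value at most $R^{-1+\varepsilon}$, for projection games with at most $R$ labels on each side.*

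### 3.1 Covering systems

We pass through an intermediate problem that behaves well under products.

**DEFINITION 3.1.** *A $(q,A)$-system has a finite set of columns, partitioned into nonempty sets called* variables. *Each variable $v$ has a positive integer price $p_v$. The system also has a multiset of* clauses. *A clause has $q$* slots, *each holding a variable, and $A$* terms, *each a nonempty set of columns from those variables. Repetitions are allowed.*

*A set $X$ of columns* covers *a clause if it contains one of its terms. The* load *of $X$ on $v$ is $p_v|X\cap v|$. The* weight *of $X$ is its expected load on the variable in a uniformly random slot of a uniformly random clause.*

**DEFINITION 3.2.** *A system is $\beta$-sound if the following holds for all $w>0$. Whenever a random set $X$ has expected load at most $w$ on every variable, $X$ covers an independent, uniformly random clause with probability at most $\beta w$.*

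**LEMMA 3.1.** *In a $\beta$-sound $(q,A)$-system, a set of weight at most $\omega$ covers at most a $2\sqrt{q\beta\omega}$ fraction of the clauses.*

**PROOF.** Remove from the set all columns of variables on which its load exceeds $w$. By Markov's inequality, at most a $q\omega/w$ fraction of the clauses have such a variable in a slot. What remains of the set covers at most a $\beta w$ fraction. Take $w=\sqrt{q\omega/\beta}$. $\square$

The *product* of two systems has pairs of columns as its columns, and pairs of clauses as its clauses. Its variables are the sets $v\times v'$, with price $p_vp_{v'}$. The slots of $(\Gamma,\Gamma')$ are all pairs of slots, and its terms are all products $\tau\times\tau'$ of terms. If $X$ and $X'$ cover all clauses of their systems, then $X\times X'$ covers all clauses of the product, and its weight is the product of their weights.

**LEMMA 3.2.** *The product of a $\beta$-sound system and a $\beta'$-sound system is $\beta\beta'$-sound.*

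**PROOF.** Let $X$ be a random set of columns of the product, with expected load at most $w$ on every variable. For a column $j'$ of the second system, put $X^{j'}=\{j:(j,j')\in X\}$. Choose a random clause $\Gamma$ of the first system, and let
$$Z=\{j':X^{j'}\text{ covers }\Gamma\}.$$
If $X$ covers $(\Gamma,\Gamma')$, then $Z$ covers $\Gamma'$. So it suffices to show that $Z$ has expected load at most $\beta w$ on every variable $v'$.

Choose $j'\in v'$ uniformly. The expected load of $X^{j'}$ on a variable $v$ of the first system is
$$\frac{p_v\,\mathbb E|X\cap(v\times v')|}{|v'|}\le\frac{w}{p_{v'}|v'|}.$$
Soundness of the first system gives $\Pr[j'\in Z]\le\beta w/(p_{v'}|v'|)$. Hence $p_{v'}\mathbb E|Z\cap v'|\le\beta w$. $\square$

### 3.2 From games to systems

Fix a projection game with edge set $E$ and at most $R$ labels on each side. Fix also an integer $D\ge1$. Make a column $(v,b)$ for each right vertex $v$ and right label $b$. For a set $X$ of these columns, call $X_v=\{b:(v,b)\in X\}$ the *list* of $v$.

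A *fan* is a left vertex $u$ together with a sequence of $D$ edges $e_i=(u,v_i)$. For each left label $\sigma$ it has the term $\{(v_i,\pi_{e_i}(\sigma)):1\le i\le D\}$. A set covers the fan if it contains one of these terms. In a *random fan*, $u$ is chosen in proportion to its degree, and the edges at $u$ are chosen uniformly and independently.

**LEMMA 3.3.** *Suppose the game has value at most $\gamma$. Let $X$ be a random set with $\mathbb E|X_v|\le w$ for all $v$. Then $X$ covers an independent random fan with probability at most*
$$16D(\log R+2)R^{1/D}\gamma w.$$

**PROOF.** First let $Y$ be a fixed set whose lists have size at most $r$. Let $f(u,\sigma)$ be the fraction of edges $e=(u,v)$ at $u$ with $\pi_e(\sigma)\in Y_v$. Let $\rho_u$ be the probability that $Y$ covers a random fan at $u$. Then $\rho_u\le R\max_\sigma f(u,\sigma)^D$, so
$$\max_\sigma f(u,\sigma)\ge(\rho_u/R)^{1/D}\ge\rho_uR^{-1/D}.$$
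Give $u$ a label attaining this maximum, and give $v$ a random label from $Y_v$ if that list is nonempty. The expected fraction of satisfied edges is at least $\mathbb E[\rho_u]R^{-1/D}/r$. Therefore
$$\Pr[Y\text{ covers a random fan}]\le rR^{1/D}\gamma.\tag{1}$$

Now consider $X$. Replacing it by the empty set with some probability scales the expected list sizes and the covering probability by the same factor. So we may assume that $1/(4Dw)$ is an integer.

For $r=1,2,4,\dots$, say that $X$ covers a fan *at scale $r$* if it covers the fan and $r/2<\max_i|X_{v_i}|\le r$. At most $\log R+2$ scales occur. Fix one, and let $\alpha$ be the probability of covering a random fan at that scale. Take $H=r/(4Dw)$ independent copies $X^1,\dots,X^H$ of $X$. Let $Y$ be their union, with every list of size more than $2r$ emptied.

For a fixed fan, let $\mathcal E_t$ be the event that $X^t$ covers it at scale $r$ and
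$$\sum_{t'\ne t}\sum_{i=1}^D|X^{t'}_{v_i}|\le r/2.$$
This sum is independent of $X^t$ and has mean at most $HDw=r/4$. So the inequality holds with probability at least $1/2$. The events $\mathcal E_t$ are disjoint, since a copy that covers at scale $r$ has a list of size more than $r/2$ at some $v_i$. Each of them implies that $Y$ covers the fan.

Averaging over fans and using (1), we get $H\alpha/2\le2rR^{1/D}\gamma$. Thus $\alpha\le16DR^{1/D}\gamma w$. Summing over the scales proves the lemma. $\square$

**LEMMA 3.4.** *For every $\varepsilon\in(0,1/7)$ there are constants $q_0$, $A_0\ge2$ and $\beta_0$, with $q_0\beta_0\le A_0^{-1+4\varepsilon}$, for which it is $NP$-hard to distinguish the following two kinds of $(q_0,A_0)$-systems with bounded prices.*

- *Yes: some set of weight at most 1 covers every clause.*
- *No: the system is $\beta_0$-sound.*

**PROOF.** Let $D=\lceil1/\varepsilon\rceil$, and take a game from Theorem 3.2 with $R$ large. Form a multiset that contains each fan at $u$ exactly $\lceil(|E|/\deg u)^{D-1}\rceil$ times. The uniform distribution on this multiset is within a factor of 2, in both directions, of the distribution of a random fan.

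Let $h=\lceil2^{D+1}\ln R\rceil$. The clauses are the $h$-tuples of members of the multiset. The columns $(v,b)$ for a given $v$ form a variable of price 1. Each clause also gets a private variable of price $R$, consisting of one new column.

The slots of a clause hold the $Dh$ right vertices of its fans and its private variable. Its terms are the terms of its fans and the singleton containing its private column. Repeating terms if necessary, we have $q_0=Dh+1$ and $A_0=hR+1$. The system has polynomial size.

Suppose a labeling satisfies half the edges. By convexity, its right labels cover a random fan with probability at least $2^{-D}$. They therefore miss at most a $(1-2^{-D-1})^h\le1/R$ fraction of the clauses. Add the private columns of those clauses. The resulting set covers everything. It has load 1 on every ordinary slot and average load at most 1 on the private slots, so its weight is at most 1.

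Suppose instead that the value is at most $R^{-1+\varepsilon}$. A random set with expected loads at most $w$ contains any given private column with probability at most $w/R$. By Lemma 3.3 and a union bound, the system is $\beta_0$-sound for
$$\beta_0=32hD(\log R+2)R^{-1+2\varepsilon}+1/R.$$
For large $R$ we have $q_0\beta_0\le R^{-1+3\varepsilon}$ and $A_0\le R^{1+\varepsilon}$. These give $q_0\beta_0\le A_0^{-1+4\varepsilon}$. $\square$

### 3.3 From systems to tables

**PROOF OF THEOREM 3.1.** Decreasing $\varepsilon$ only widens the range of $\delta$. It therefore suffices to exclude ratio $((\log n)/\delta)^{1-7\varepsilon}$ for every $\varepsilon<1/7$.

Take a system of size $M$ from Lemma 3.4. Set $\lambda=\lceil(\log M)^{2/\varepsilon}\rceil$, $n=2^\lambda$ and $\delta=\delta(n)$. All asymptotic statements below are for $M\to\infty$.

Let $A=A_0^a$ be the largest power of $A_0$ not exceeding $(\lambda/\delta)^{1-\varepsilon}$. Replace the system by its $a$-th power, which is a $(q,A)$-system with $q=q_0^a$. Since $a=O(\lambda^{1-\varepsilon})$, its size is $M^{O(a)}=2^{o(\lambda)}$. In the Yes case, a set of weight at most 1 covers every clause. In the No case, Lemmas 3.1 and 3.2 show that
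$$\text{a set of weight at most }A^{1-5\varepsilon}\text{ covers at most a }2A^{-\varepsilon/2}=o(1)\text{ fraction of the clauses.}\tag{2}$$

*The rows.* We define a multiset $S$ of vectors of length $A$. Call a vector *single* if it occurs exactly once in $S$.

- If $\delta>1/(16k)$, let $S=\{1,\dots,k\}^A$. Every vector is single, and $\log|S|=O(A)=o(\lambda)$.
- Otherwise, let $t=\lceil4k\delta A\rceil$, which is at most $A/2$ for large $M$. Let $S$ contain every binary vector with $t$ ones once, and every binary vector with $t-1$ or $t+1$ ones $k$ times.

In the second case,
$$\frac{|S|}{\binom At}=1+k\left(\frac{t}{A-t+1}+\frac{A-t}{t+1}\right)\le1+\frac{kA}{t}\le\frac1{2\delta},$$
so at least a $2\delta$ fraction of $S$ is single. Also $\log|S|=O((\delta A+1)\log A)$. This is $o(\lambda)$, because $\log A=o(\lambda)$ and $\delta A\log A\le\lambda\,(\lambda/\delta)^{-\varepsilon}\log(\lambda/\delta)$.

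Both choices have the following property: for every $x\in S$ and every coordinate $i$, at least $k$ members of $S$ agree with $x$ outside $i$.

For each clause, make a *block* with one row for each member of $S$. This gives $n_0=2^{o(\lambda)}$ rows. Repeat the whole collection of blocks $\lfloor(n-k)/n_0\rfloor$ times, giving every block its own name. Fill the table to $n$ rows with identical dummy rows, which use a fresh symbol. There are at least $k$ dummy rows, and only $o(n)$ of them.

*The columns.* Suppose a block belongs to a clause with terms $\tau_1,\dots,\tau_A$. The entry of its row $x$ in column $j$ consists of the name of the block and the tuple $(x_i:j\in\tau_i)$.

Suppress a set $X$ of columns. If $\tau_i\subseteq X$, then coordinate $i$ is hidden, and every row of the block lies in a class of size at least $k$. If $X$ does not cover the clause, then the name of the block and all coordinates remain visible. In that case the row of every single vector is alone in its class.

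It remains to obtain unit costs and binary entries. Let $W$ be the total number of slots in the system. If the variable $v$ occupies $o_v$ slots, make $p_vo_v$ copies of each of its columns. A set of weight $\omega$ now has $\omega W$ copies in all. Each column contains at most $n$ different symbols. Encode them by the Hadamard code of length $n$, so that different symbols differ in $n/2$ bits. Put $B=Wn$. The final table has size $n^{O(1)}$, which is quasi-polynomial in $M$.

*The gap.* In the Yes case, suppressing all bits of all copies of a covering set shows that $OPT_k\le B$.

In the No case, let $J$ be any set of at most $A^{1-5\varepsilon}B/2$ binary columns. Let $X$ consist of the columns of the system for which $J$ contains at least half the bits of every copy. Then $X$ has weight at most $2|J|/B\le A^{1-5\varepsilon}$. Rows that differ in a column outside $X$ still differ after $J$ is suppressed. By (2), at least $(1-o(1))n$ rows are alone in their classes for the first choice of $S$, and at least $(2-o(1))\delta n$ for the second. Either way $\mathrm{out}_k(J)>\delta n$.

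Finally, $A\ge(\lambda/\delta)^{1-\varepsilon}/A_0$, so $A^{1-5\varepsilon}/2\ge(\lambda/\delta)^{1-7\varepsilon}$ for large $M$. An algorithm with the latter ratio would distinguish the two cases in quasi-polynomial time. $\square$

## 4. APPROXIMATING ATTRIBUTE SUPPRESSION

We now give an algorithm that nearly meets this lower bound. It suppresses columns one at a time. To measure progress, we ask how much a competing solution $K$ would still change the classes of the current solution $J$.

**DEFINITION 4.1.** *For sets $J$ and $K$ of columns, let*
$$\mu(J,K)=1-\frac{N(J\cup K)}{N(J)}.$$
*Choose a largest $J$-class inside each $(J\cup K)$-class, and let $\nu(J,K)$ be the fraction of all rows that lie outside the chosen classes.*

The quantity $\mu$ will control $k$-anonymity. The quantity $\nu$ is needed only in Section 4.5.

### 4.1 Short lists of separating columns

**LEMMA 4.1.** *For any $J$, we can assign to each $J$-class $C$ a set $L(C)$ of at most $\log n$ columns outside $J$, so that any two different classes $C$ and $C'$ differ on a column in $L(C)\cup L(C')$.*

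**PROOF.** Write each class as its string of values on the columns outside $J$, and build the trie of these strings. At every internal node, call one child with the most leaves below it *heavy*, and call the other children *light*. Let $L(C)$ be the set of columns at which the path to $C$ enters a light child.

A light child has at most half the leaves of its parent, so $|L(C)|\le\log n$. The paths to $C$ and $C'$ part at some node. The two classes differ on the column read at that node, and at least one of the paths enters a light child there. $\square$

Using these sets, define the *score* of column $j$ by
$$g^J_j=\sum_{C:\,j\in L(C)}\left(\frac1{N(J)}+\frac{|C|}{n}\right),$$
where $C$ ranges over $J$-classes. Columns in $J$ have score zero. If $N(J)>1$, some score is positive.

**LEMMA 4.2.** *The scores sum to at most $2\log n$. For every set $K$ of columns,*
$$g^J(K)\ge\mu(J,K)+\nu(J,K).$$

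**PROOF.** The numbers $1/N(J)+|C|/n$ sum to 2, and each contributes to at most $\log n$ scores. This proves the first claim.

Two $J$-classes in the same $(J\cup K)$-class agree outside $J\cup K$. The column that Lemma 4.1 provides for them therefore belongs to $K$. So within each $(J\cup K)$-class, all but at most one of the $J$-classes $C$ have $L(C)\cap K\ne\emptyset$. There are at least $N(J)-N(J\cup K)$ such classes in total, and they contain at least $\nu(J,K)n$ rows. $\square$

### 4.2 Ordering the attributes

The algorithm pays off the costs of the columns at rates given by their scores. A column is suppressed when it has been paid for in full.

> **Order:**
>
> Set $P_0:=\emptyset$, $t:=0$, and $r_j:=c_j$ for all $j$.
>
> While $N(P_t)>1$:
>
> 1. Compute the scores $g^t:=g^{P_t}$.
> 2. Among the columns with positive score, choose $j_t$ to minimize $r_j/g^t_j$. Let $y_t$ be this minimum.
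> 3. Set $r_j:=r_j-y_tg^t_j$ for all $j$.
> 4. Set $P_{t+1}:=P_t\cup\{j_t\}$ and $t:=t+1$.
>
> Set $T:=t$, and return $j_0,\dots,j_{T-1}$, followed by the other columns.

We call $P_0,\dots,P_T$ the *prefixes*. The residual costs $r_j$ never become negative, and step $t$ makes the residual cost of $j_t$ zero. The second fact gives
$$c_{j_t}=\sum_{i\le t}y_ig^i_{j_t}.\tag{3}$$
The first fact and Lemma 4.2 give, for every $K$,
$$c(K)\ge\sum_{i<T}y_ig^i(K)\ge\sum_{i<T}y_i\big(\mu(P_i,K)+\nu(P_i,K)\big).\tag{4}$$

**LEMMA 4.3.** *For every set $K$ of columns and every $\eta>0$, some prefix $P$ satisfies*
$$\mu(P,K)+\nu(P,K)\le\eta\qquad\text{and}\qquad c(P)\le\frac{2\log n}{\eta}\,c(K).$$

**PROOF.** Both $\mu$ and $\nu$ vanish at $P_T$, which has only one class. Let $P_t$ be the first prefix at which their sum is at most $\eta$. By (4), $c(K)\ge\eta\sum_{i<t}y_i$. By (3) and Lemma 4.2, $c(P_t)\le2\log n\sum_{i<t}y_i$. $\square$

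#### 4.2.1 Runtime analysis

We may assume that the symbols in each column have been renumbered within $\{1,\dots,n\}$. The trie and the scores can then be computed in $O(nm)$ operations, by refining the partition of the rows one column at a time. There are at most $m$ rounds, so **Order** uses $O(nm^2)$ arithmetic operations.

After scaling by $nN(P_t)$, the scores are integers of size at most $2n^2$. Each round multiplies a common denominator of the residual costs by one such integer. All numbers therefore have polynomial length.

### 4.3 Deleting a few rows

Call a $J$-class *incomplete* if it is a proper subset of its $(J\cup K)$-class.

**LEMMA 4.4.** *Let $\mu=\mu(J,K)$. There are at most $2N(K)\mu/(1-\mu)$ incomplete $J$-classes. If $\mathrm{out}_k(K)\le s$ and $\mu\le1/3$, then*
$$\mathrm{out}_k(J)\le s+3\mu(n+ks).$$

**PROOF.** A $(J\cup K)$-class made of $d\ge2$ different $J$-classes contributes $d-1\ge d/2$ to $N(J)-N(J\cup K)$. This difference equals $N(J\cup K)\mu/(1-\mu)$, and $N(J\cup K)\le N(K)$. This proves the first claim.

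For the second, note that $N(K)\le n/k+s$. The small incomplete classes therefore contain at most $3\mu(n+ks)$ rows. Any other small $J$-class is a union of $K$-classes, which must themselves be small. Such classes contain at most $s$ rows in total. $\square$

Applying Lemma 4.3 with $\eta=\delta n/(3(n+ks))$, and then Lemma 4.4, gives our main result.

**THEOREM 4.1.** *The order computed by **Order** has the following property, simultaneously for all $k$, all $\delta\in(0,1]$ and all $s\ge0$. For every $K$ with $\mathrm{out}_k(K)\le s$, the first prefix $P$ with $\mathrm{out}_k(P)\le s+\delta n$ satisfies*
$$c(P)\le\frac{6\log n}{\delta}\left(1+\frac{ks}{n}\right)c(K).$$
*In particular, a $((6\log n)/\delta,\delta)$-approximation can be found with $O(nm^2)$ arithmetic operations.*

By Section 2, the same guarantee holds for full-domain generalization with additive costs.

### 4.4 Deleting no rows

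A row in a small class need not be deleted. It can instead give up a longer prefix of the order. The result is a suppression of entries in the sense of [17]. We charge $c_j$ for each star in column $j$, so the optimal attribute suppression costs $n\cdot OPT_k$.

> **Group:**
>
> Initially no row belongs to a group. For $t=0,\dots,T$, do the following for each $P_t$-class $C$ that has at least $k$ rows and contains an ungrouped row.
>
> 1. Let $U$ be the set of ungrouped rows of $C$.
> 2. If $|U|<k$, dissolve one group inside $C$ and add its rows to $U$.
> 3. Divide $U$ into groups of sizes between $k$ and $2k-1$, and give them *level* $t$.
>
> Finally, in each group of level $t$, replace the entries in the columns $P_t$ by stars.

A group of level $t$ lies inside one $P_t$-class, and so inside one class of every later prefix. In Step 2, $C$ contains a grouped row, and hence a whole group. After round $t$, the ungrouped rows are exactly those in small $P_t$-classes. Since $P_T$ has one class, every row ends in a group, and the output is $k$-anonymous.

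**THEOREM 4.2.** *For every $k$, **Order** followed by **Group** produces in polynomial time a $k$-anonymization by suppression of entries, with no deleted rows, whose cost is at most $14\log n$ times the cost $n\cdot OPT_k$ of the optimal attribute suppression.*

**PROOF.** Let $d_t$ be the number of small $P_t$-classes. This sequence is nonincreasing.

A row receives a star in column $j_t$ only if its final level exceeds $t$. Such a row was either ungrouped after round $t$, or belonged to a group that was dissolved later. Each later dissolution is accompanied by the first grouping of at least one small $P_t$-class, so there are at most $d_t$ of them. Thus column $j_t$ has at most
$$s_t=\min\{n,3kd_t\}$$
stars.

Let $K$ attain $OPT_k$. Write $\mu_t=\mu(P_t,K)$ and $z=kd_t/n$. Every small $P_t$-class is incomplete, and $N(K)\le n/k$. Lemma 4.4 gives $z\le2\mu_t/(1-\mu_t)$, that is, $\mu_t\ge z/(z+2)$. Since $\min\{1,3z\}\le7z/(z+2)$ for all $z\ge0$, we obtain $s_t\le7n\mu_t$.

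Now use (3), the monotonicity of $s_t$, Lemma 4.2 and (4). The total cost is at most
$$\sum_{t<T}s_tc_{j_t}=\sum_{i<T}y_i\sum_{i\le t<T}s_tg^i_{j_t}\le2\log n\sum_{i<T}y_is_i\le14n\log n\sum_{i<T}y_i\mu_i\le14n\log n\cdot c(K).\quad\square$$

### 4.5 Diversity and closeness

Suppose each row also carries a sensitive value, which is published unchanged and is not one of the $m$ columns. Stronger privacy conditions restrict the distribution of this value within each class. The algorithm **Order** never reads the sensitive values, but its output serves for these conditions too.

**THEOREM 4.3.** *Let $\mathcal Q$ be a convex set of distributions on sensitive values, and let $\varepsilon,\delta\in(0,1)$. Suppose every $K$-class has at least $k$ rows and has its distribution in $\mathcal Q$. Then there is a prefix $P$ with*
$$c(P)\le\frac{6\log n}{\varepsilon\delta}\,c(K)$$
*and the following property. After deleting $P$-classes with at most $\delta n$ rows in total, each remaining class has at least $k$ rows, and its distribution $p$ satisfies $(1-\varepsilon)p\le p'$ coordinatewise for some $p'\in\mathcal Q$.*

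**PROOF.** Take $P$ from Lemma 4.3 with $\eta=\varepsilon\delta/3$, and write $\mu=\mu(P,K)$ and $\nu=\nu(P,K)$. For each $(P\cup K)$-class $Q$, let $e(Q)$ be the number of its rows outside a largest $P$-class. Then $\sum_Qe(Q)=\nu n$.

If $e(Q)\le\varepsilon|Q|$, keep that largest class and delete the rest of $Q$. Otherwise delete all of $Q$. In both cases at most $e(Q)/\varepsilon$ rows are deleted. Next delete the small $P$-classes, which contain at most $3\mu n$ rows by Lemma 4.4. The total is at most $(\nu/\varepsilon+3\mu)n\le\delta n$.

Each $Q$ is a union of $K$-classes, so its distribution $p'$ lies in $\mathcal Q$ by convexity. A remaining class contains at least a $1-\varepsilon$ fraction of its $Q$, which gives $(1-\varepsilon)p\le p'$. $\square$

For example, suppose $K$ gives $\ell$-diversity, in the sense that no value has frequency above $1/\ell$ in a class. Then the remaining classes are $(1-\varepsilon)\ell$-diverse. Suppose instead that $K$ gives $t$-closeness, for ground distances at most 1. The distributions $p$ and $p'$ are within total variation distance $\varepsilon$, so the remaining classes are $(t+\varepsilon)$-close to the distribution of the original table. In either case, a suitable prefix is found by trying each prefix and deleting the classes that fail the required conditions.

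### 4.6 Keeping the optimal number of attributes

When the optimum is small, the scores give a search that loses nothing in the number of attributes. For comparison, [8] gives a fixed-parameter approximation for Red-Blue Set Cover, with no deletions, whose ratio is exponential in the optimum.

**THEOREM 4.4.** *Suppose the costs are unit and $OPT_k\le b$, for a given integer $b\ge1$. For every $\delta\in(0,1]$, a set $J$ with $|J|\le b$ and $\mathrm{out}_k(J)\le\delta n$ can be found with $O((6b^2/\delta)^b\,n^2m)$ operations.*

**PROOF.** Start with $J=\emptyset$. If $\mathrm{out}_k(J)\le\delta n$, stop. Otherwise, if $|J|<b$, branch on adding each column whose score exceeds $\delta/(3b)$. By Lemma 4.2 there are at most $(6b\log n)/\delta$ such columns.

Let $K$ be optimal. Suppose $J\subseteq K$ and $\mathrm{out}_k(J)>\delta n$. Lemma 4.4 gives $\mu(J,K)>\delta/3$, so $g^J(K)>\delta/3$. Some column of $K\setminus J$ is therefore among the branches. Hence one path of the search stays inside $K$ until it succeeds.

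The search has $O(((6b\log n)/\delta)^b)$ nodes, each taking $O(nm)$ operations. Finally, $\log n\le b\,n^{1/b}$, so $(\log n)^b\le b^bn$. $\square$

## 5. CONCLUSIONS

Permission to delete outlying records is what makes attribute suppression approximable. Suppose $NP$ has no quasi-polynomial time algorithms. Then for fixed $k\ge2$, and for $\delta$ in the range of Theorem 3.1, the ratio $O((\log n)/\delta)$ is achievable and its exponent cannot be lowered. One ordering of the attributes achieves this ratio for all $k$ and $\delta$, so a publisher can compute it once and choose the parameters afterwards.

Several questions remain. Is the factor $1+ks/n$ in Theorem 4.1 necessary? Can the logarithm in Theorem 4.2 be removed for large $k$? Our lower bound does not apply there. Finally, our guarantees concern the released table, and say nothing about what the choice of attributes might itself reveal. It would be interesting to make that choice differentially private [9] while keeping the same ratio.
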